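# Overfitting within One Pass: Tight Risk Bounds of SGDA for Nonsmooth Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent ascent (SGDA), sampling with replacement from $n$ examples, attains the optimal weak primal-dual risk $O(n^{-1/2})$ on convex-concave problems. The known analysis uses $O(n)$ iterations for smooth losses and $O(n^2)$ for nonsmooth ones. In minimization this quadratic cost is an artifact of stability analysis, since $n$ iterations suffice without smoothness. We show that for minimax problems it is real. A single Lagrange multiplier can make SGDA with the standard step size incur a constant risk within its first pass. We prove that the best step-size schedule of length at most $T$ has worst-case weak primal-dual risk $\Theta(T^{-1/2}+\min\{n^{-1/3},T^{-1/4}\}+n^{-1/2})$. With the best constant step size, the risk follows a double descent curve whose peak is at one pass. Finally, the best excess primal risk and the best strong primal-dual risk of SGDA are both $\Theta(n^{-1/3})$, however many iterations are allowed.

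## 1 Introduction

Constrained, robust and adversarial learning all lead to stochastic minimax problems. A basic method for them is SGDA, which draws a training example at each iteration, takes a descent step in one variable and takes an ascent step in the other. Because examples are drawn repeatedly, a small empirical duality gap need not imply a small population risk.

Lei et al. (2021) controlled the difference through algorithmic stability. They obtained the optimal weak primal-dual (PD) risk $O(n^{-1/2})$ with $T\asymp n$ iterations for smooth convex-concave losses, and with $T\asymp n^2$ for nonsmooth ones. Stability analysis of stochastic gradient descent (SGD) gives the same two iteration counts, but there the second is unnecessary. Koren et al. (2022) showed that SGD with replacement is optimal after $n$ iterations on nonsmooth losses, although it is unstable. This raises the following question.

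*Does SGDA need $n^2$ iterations on nonsmooth problems, or does it also learn during its first pass?*

We answer this by determining the worst-case risk of optimally tuned SGDA for all $n$ and $T$ (Table 1). We make three contributions.

1. We show that SGDA overfits long before it has seen the whole dataset. The dual variable in our example is a scalar and enters linearly. After $n/2$ steps of size $\asymp n^{-1/2}$ the risk is $\Omega(1)$, while it is $O(n^{-1/2})$ on every problem without a dual variable.

2. We give matching upper and lower bounds on the weak PD risk, for constant step sizes and for general schedules. No schedule improves on the order $n^{-1/3}$ with fewer than $n^{4/3}$ iterations, and none reaches $O(n^{-1/2})$ with $o(n^2)$ iterations.

3. We show that the excess primal risk and the strong PD risk never fall below the order $n^{-1/3}$. For these two measures it is optimal to stop after $n^{2/3}$ iterations.

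| Algorithm | Reference | Setting | Measure | Rate |
|---|---|---|---|---|
| SGD | Koren et al. (2022) | $T=n$ | Excess risk | $O(n^{-1/2})$ |
| SGD | Vansover-Hager et al. (2025) | Constant step, $T\ge 2n\log n$ | Excess risk | $\Omega(T^{-1/4})$ |
| SGDA | Lei et al. (2021) | $T\asymp n^2$ | Weak PD | $O(n^{-1/2})$ |
| SGDA | Theorem 3 | Best constant step, $T\le n^2$ | Weak PD | $\Theta(T^{-1/2}+\min\{T^{1/4}n^{-1/2},T^{-1/4}\})$ |
| SGDA | Theorem 4 | Best schedule, at most $T$ steps | Weak PD | $\Theta(T^{-1/2}+\min\{n^{-1/3},T^{-1/4}\}+n^{-1/2})$ |
| SGDA | Theorem 5 | Best schedule, at most $T$ steps | Primal, strong PD | $\Theta(T^{-1/2}+n^{-1/3})$ |

*Table 1. Worst-case rates for Lipschitz losses under sampling with replacement.*

Section 2 fixes the setting, and Section 3 bounds the risk of a given schedule. Sections 4 and 5 deduce the tight rates. All proofs are in the appendix.

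### 1.1 Related Work

We begin with minimax problems. Zhang et al. (2021), Farnia and Ozdaglar (2021) and Lei et al. (2021) developed their stability analysis. For smooth losses, Ozdaglar et al. (2022) bounded the primal and strong PD generalization errors by the square root of the stability, and Zeng et al. (2026) treated biased gradients. One pass *without* replacement has strong PD risk $O(n^{-1/2})$ (Nemirovski et al., 2009). Recursive regularization on disjoint batches attains this rate up to logarithms (Bassily et al., 2023). The latter paper also exhibits an algorithm with zero weak risk and constant strong risk. We know of no earlier lower bound for SGDA in our setting beyond those inherited from minimization.

For nonsmooth minimization, Bassily et al. (2020) determined the stability of SGD, and Amir et al. (2021) showed that gradient descent can overfit. The closest result to ours is due to Vansover-Hager et al. (2025). They prove the lower bound $\Omega(\min\{1,\eta\sqrt T+1/(\eta T)\})$ for SGD with replacement and constant step size once $T\ge2n\log n$. Their construction waits until every example has been seen, and by Koren et al. (2022) no minimization problem gives such a bound within the first half pass.

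Our constructions borrow two devices from this literature. One is a maximum over nearly orthogonal directions (Feldman, 2016). The other is a loss that stores past examples in the iterate (Koren et al., 2022; Schliserman et al., 2024; Livni, 2024).

## 2 Problem Formulation

Let $F(w,v)=\mathbb E_{z\sim\mathbb P}[f(w,v;z)]$ on $\mathcal W\times\mathcal V$, and let $F_S$ be the average of $f$ over an i.i.d. sample $S=(z_1,\dots,z_n)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which we do not optimize. We normalize radii and Lipschitz constants to one.

**Assumption 1.** The sets $\mathcal W$ and $\mathcal V$ are compact convex subsets of Euclidean unit balls and contain $0$. For every $z$, the function $f(\cdot,\cdot;z)$ is convex-concave, with a fixed choice of subgradients $\nabla_wf$ and supergradients $\nabla_vf$ of norm at most $1$.

A *schedule* is a deterministic sequence $\boldsymbol\eta=(\eta_1,\dots,\eta_T)\in(0,1]^T$, which may depend on $n$. SGDA starts at $(w_1,v_1)=(0,0)$, draws independent uniform indices $i_t\in[n]$, and sets
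$$
w_{t+1}=\mathrm{Proj}_{\mathcal W}\big(w_t-\eta_t\nabla_wf(w_t,v_t;z_{i_t})\big),\qquad 
v_{t+1}=\mathrm{Proj}_{\mathcal V}\big(v_t+\eta_t\nabla_vf(w_t,v_t;z_{i_t})\big).
$$
We write
$$
\Lambda_t=\sum_{j\le t}\eta_j,\qquad \Lambda=\Lambda_T,\qquad Q=\sum_{t\le T}\eta_t^2 .
$$
As in Lei et al. (2021), the output is $(\bar w,\bar v)=\Lambda^{-1}\sum_{t\le T}\eta_t(w_t,v_t)$.

**Definition 1 (Worst-case risks).** Let $R(w)=\sup_vF(w,v)$. For given $n$ and $\boldsymbol\eta$, let $\mathcal E^w$, $\mathcal E^p$ and $\mathcal E^s$ be the suprema, over all problems satisfying Assumption 1, of the following three quantities:

- the weak PD risk $\sup_v\mathbb E[F(\bar w,v)]-\inf_w\mathbb E[F(w,\bar v)]$;
- the excess primal risk $\mathbb E[R(\bar w)]-\min R$;
- the strong PD risk $\mathbb E[\sup_vF(\bar w,v)-\inf_wF(w,\bar v)]$.

Expectations are over $S$ and the indices.

### 2.1 A Motivating Example

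Minimizing $\mathbb E[\ell(w;z)]$ subject to one convex constraint $\mathbb E[h(w;z)]\le0$, as in Neyman–Pearson classification, leads to
$$
f(w,v;z)=\ell(w;z)+v\,h(w;z),\qquad \mathcal V=[0,1]. \tag{2.1}
$$
This class already contains the hardest problems for the weak PD risk of tuned SGDA.

**Definition 2.** Let $\mathcal E$ be the supremum of $\sup_v\mathbb E[F(\bar w,v)]-\min R$ over problems of the form (2.1) that satisfy Assumption 1.

If $w^*$ minimizes $R$, then $F(w^*,\bar v)\le\min R$. Therefore
$$
\mathcal E\le\min\{\mathcal E^w,\mathcal E^p\}\le\max\{\mathcal E^w,\mathcal E^p\}\le\mathcal E^s\le4 .
$$

## 3 Connecting Step Sizes and Population Risks

When $\Lambda\ge8$, let $N$ be the largest index with $\Lambda_N\le3\Lambda/4$. Then $\Lambda_N\ge5\Lambda/8$. Define
$$
\sigma_k=\Big(\sum_{t=k}^N\eta_t^2\Big)^{1/2},
$$
with $\sigma_k=0$ for $k>N$. The next theorem, proved in Appendix A, gives four ways in which a schedule can fail. Part (b) is the central one, since it applies when only a small part of the data has been seen.

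**Theorem 1 (Lower bounds).** Fix $n$ and a schedule. In Parts (b)–(d), assume $\Lambda\ge8$ and $1\le k\le N$.

(a) We have $\mathcal E\ge\min\{\frac12,\frac1{4\Lambda}\}$, $\ \mathcal E\ge\frac{Q-3}{18\Lambda}$ and $\mathcal E\ge\frac1{8\sqrt n}$.

(b) If $k\le2^{-12}n$, then
$$
\mathcal E\gtrsim\frac kn\cdot\frac{\min\{1,\sigma_k\}}{\sqrt{1+Q}} .
$$

(c) If $k\ge n\log(2n)$, then $\mathcal E\gtrsim\min\{1,\sigma_k\}$.

(d) If $\Lambda_{k-1}\le\Lambda/8$, then $\mathcal E^p\ge2^{-10}\min\{\sqrt{\Lambda/n},\,n^{-1/4}\}-\sigma_k$.

**Remark 1.** We describe the mechanism behind Part (b). The objective moves $w$, at almost no cost, to a point where the constraint is very slack on the first $k$ examples drawn. It then pushes $w$ slowly towards infeasibility. Most examples report a violation and raise the multiplier, but repetitions of the first $k$ examples lower it again. The two effects balance when the empirical constraint is tight, and at that point the population constraint is violated.

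**Remark 2.** Part (a) is elementary, and Part (c) is a variable-step version of the argument of Vansover-Hager et al. (2025). The problems in Parts (a)–(c) have dimension $O(nT)$, while Part (d) uses a much larger dimension. Each loss is given by an explicit formula, and the bounds hold for every choice of its subgradients and supergradients.

The upper bounds below adapt known arguments and are proved in Appendix B.

**Theorem 2 (Upper bounds).** Let $\eta_t=\eta$ and $\pi_T=\min\{1,T/n\}$.

(a) $\mathcal E^w\lesssim\frac1{\eta T}+\eta+\pi_T\,\eta\sqrt T+\frac{\eta T}n$.

(b) $\mathcal E^s\lesssim\frac1{\eta T}+\eta+\frac Tn$.

(c) If $f$ does not depend on $v$ and $T\le n/2$, then $\mathbb E[F(\bar w)]-\min F\lesssim\frac1{\eta T}+\eta+\frac1{\sqrt n}$.

## 4 SGDA: Weak Primal-Dual Risk

The theorems of this section and the next are proved in Appendix C. All lower bounds in this section hold already for $\mathcal E$.

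### 4.1 Constant Step Sizes

**Theorem 3.** Let $\eta_t=\eta$ and $T\le n^2$.

(a) If $\eta\le T^{-1/2}$, then $\mathcal E^w\asymp\min\big\{1,\ \frac1{\eta T}+\pi_T\,\eta\sqrt T\big\}$.

(b) The best step size gives
$$
\inf_{\eta\in(0,1]}\mathcal E^w\asymp
\begin{cases}
T^{-1/2},& T\le n^{2/3},\\
T^{1/4}n^{-1/2},& n^{2/3}\le T\le n,\\
T^{-1/4},& n\le T\le n^2 .
\end{cases}
$$

**Remark 3.** Take $T=\lfloor n/2\rfloor$ and $\eta=T^{-1/2}$. Part (a) gives a risk of constant order. The same tuning has risk $O(n^{-1/2})$ if the loss is smooth (Lei et al., 2021), if there is no dual variable (Theorem 2(c)), or if sampling is without replacement (Nemirovski et al., 2009). The failure thus needs nonsmoothness, a second player and repeated examples together.

**Remark 4.** In Part (b) the step size is retuned for each $T$, and the risk is still not monotone. It falls to $n^{-1/3}$ at $T=n^{2/3}$, rises to $n^{-1/4}$ at $T=n$, and falls to $n^{-1/2}$ at $T=n^2$.

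### 4.2 General Step Sizes

Early stopping removes this peak and leaves a plateau from $T=n^{2/3}$ to $T=n^{4/3}$. No decaying, increasing or cyclic schedule does better.

**Theorem 4 (Weak PD risk).** For all $n$ and $T$, with the infimum over schedules of length at most $T$,
$$
\inf_{\boldsymbol\eta}\mathcal E^w\asymp T^{-1/2}+\min\{n^{-1/3},T^{-1/4}\}+n^{-1/2}.
$$

**Remark 5.** Up to constants, SGDA has two ways to guarantee weak PD risk $\epsilon$. It can use $\epsilon^{-3}$ examples and $\epsilon^{-2}$ iterations, or $\epsilon^{-2}$ examples and $\epsilon^{-4}$ iterations. There is no intermediate trade-off. In particular, the choice $T\asymp n^2$ in Theorem 3(a) of Lei et al. (2021) cannot be improved.

## 5 SGDA: Primal and Strong Primal-Dual Risks

When the opponent may respond to the trained model, the second of these two ways disappears.

**Theorem 5 (Primal and strong PD risks).** For all $n$ and $T$, with the infima over schedules of length at most $T$,
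$$
\inf_{\boldsymbol\eta}\mathcal E^p\asymp\inf_{\boldsymbol\eta}\mathcal E^s\asymp T^{-1/2}+n^{-1/3}.
$$

**Remark 6.** Lei et al. (2021) obtain the excess primal risk $O(n^{-1/2})$ under smoothness and strong concavity. Theorem 5 shows that these two assumptions cannot both be dropped. Their nonsmooth tuning $T=n^2$, $\eta=n^{-3/2}$ is optimal for the weak PD risk, but Theorem 1(d) shows that its excess primal risk is $\Omega(n^{-1/4})$.

## 6 Conclusion

We determined the best weak PD, primal and strong PD risks that SGDA with replacement can guarantee on Lipschitz convex-concave problems. The first-pass guarantee of SGD fails once there is a single multiplier, and sampling with replacement then has a polynomial cost in samples or in iterations.

Our results concern predetermined step sizes in $(0,1]$, shared by both players, with the step-weighted average as output. Adaptive step sizes, other averaging rules and the smallest dimension needed in Theorem 5 remain open.

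# Appendix

Throughout, $u_t=(w_t,v_t)$, $G(u;z)=(\nabla_wf(u;z),-\nabla_vf(u;z))$ and $G_t=G(u_t;z_{i_t})$. We have $\|G\|\le\sqrt2$. Convexity-concavity gives
$$
\langle G(u;z),u-u'\rangle\ge f(w,v';z)-f(w',v;z). \tag{$*$}
$$
In particular, $G(\cdot;z)$ is monotone.

## A Proof of Theorem 1

### A.1 Proof of Part (a)

All three examples have $h=0$.

First take $\mathcal W=[0,1]$ and $f=-\kappa w$ with $\kappa=\min\{1,1/(2\Lambda)\}$. Then $\bar w\le1/2$, so the excess risk is at least $\kappa/2$.

Next take $\mathcal W=[0,1]$ and $f=zw$, with $z=-1$ with probability $1/3$ and $z=1$ otherwise. Then
$$
w_{t+1}^2\ge w_t^2-2\eta_tw_t+\eta_t^2\,\mathbb I[z_{i_t}=-1].
$$
For $z_{i_t}=-1$ this follows from $\min\{1,w_t+\eta_t\}\ge|w_t-\eta_t|$. For $z_{i_t}=1$ it follows from $w_{t+1}=(w_t-\eta_t)_+$. Summing and taking expectations gives $1\ge Q/3-2\Lambda\mathbb E[\bar w]$. The excess risk is $\mathbb E[\bar w]/3$, which gives the second bound.

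Finally take $\mathcal W=[-1,1]$ and $f=zw$, where $z\in\{\pm1\}$ has mean $\pm\beta$ and $\beta=1/(4\sqrt n)$. By Pinsker's inequality, the two laws of $S$ are within total variation distance $1/2$. The average of the two excess risks $\beta(1\pm\mathbb E_\pm[\bar w])$ is therefore at least $\beta/2$. ∎

### A.2 A Loss That Records the Sample

Let $\mathbb P$ be uniform on $\mathcal Z=[256n]$. Choose unit vectors $\phi_B\in\mathbb R^{d_0}$, one for each $B\subseteq\mathcal Z$, such that $|\langle\phi_B,\phi_{B'}\rangle|\le1/16$ for $B\ne B'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d_0=O(n)$. Put $\hat\phi_B=(\phi_B,1)$.

Fix $k\le N$, and set $\sigma=\sigma_k$ and $r=\min\{1,\sigma\}/16$. For $j\in[N]$ let
$$
\kappa_j=\begin{cases}1/(16\sqrt{1+Q}),&j<k,\\ r/\sigma,&j\ge k,\end{cases}
\qquad \xi_j=\kappa_j\eta_j .
$$
Then $\kappa_j\le1/16$ and $\sum_j\xi_j^2\le1/128$. For $j\ge k$ we have $\xi_j=r\beta_j$, where $\beta_j=\eta_j/\sigma$ and $\sum_{j=k}^N\beta_j^2=1$.

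The variable $b$ consists of blocks $b^j=(x^j,y^j)\in\mathbb R^{d_0}\times\mathbb R$ for $j\in[N]$. We write
$$
X=\sum_{j=k}^N\beta_jx^j,\qquad Y=\sum_{j=k}^N\beta_jy^j .
$$
Let $0<\delta<\min_j\kappa_j\xi_j/2$. Let $B\oplus_jz$ denote $B\cup\{z\}$ if $j\le k$, and $B$ otherwise. Define $\ell_0(b;z)$ as the maximum of $0$ and the following affine pieces:
$$
\begin{aligned}
&\text{level }1:&&\delta-\kappa_1\langle\hat\phi_{\{z\}},b^1\rangle,\\
&\text{level }j\in\{2,\dots,N\}:&&\delta\langle\hat\phi_B,b^{j-1}\rangle-\kappa_j\langle\hat\phi_{B\oplus_jz},b^j\rangle\qquad(B\subseteq\mathcal Z).
\end{aligned}
$$
This function is convex, nonnegative and $\frac18$-Lipschitz, and $\ell_0(0;z)=\delta$.

Let $A_j=\{z_{i_1},\dots,z_{i_{\min\{j,k\}}}\}$ and $A=A_k$. We call block $j$ *written* if
$$
b^j=(a\,\phi_{A_j},\,y)\quad\text{with}\quad \tfrac78\xi_j\le a\le\xi_j,\quad\tfrac78\xi_j\le y\le\tfrac98\xi_j .
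$$
If every block is written or zero, then $\|b\|\le1/4$.

**Lemma A.1.** (i) Start at $b=0$ and take the steps $b\leftarrow b-\eta_t\nabla\ell_0(b;z_{i_t})$ for $t\le N$. Each step is taken at a point of differentiability. After step $t$ we have $b^j=0$ for $j>t$, and $b^j=a_j\hat\phi_{A_j}$ with $a_j\in[\frac{15}{16}\xi_j,\xi_j]$ for $j\le t$.

(ii) If all blocks of $b$ are written, then $\ell_0(\cdot;z)$ vanishes near $b$ for every $z$.

*Proof.* A written block satisfies $\xi_j/2\le\langle\hat\phi_B,b^j\rangle\le1$ for all $B$. Hence, if blocks $1,\dots,j$ are written, every piece of level $j$ is at most $\delta-\kappa_j\xi_j/2<0$. This proves (ii).

We prove (i) by induction. Before step $t$, the pieces of levels below $t$ are negative and those of levels above $t$ are zero. If $t=1$, the piece of level $t$ equals $\delta$. If $t>1$, the pieces of level $t$ equal $\delta a_{t-1}\langle\hat\phi_B,\hat\phi_{A_{t-1}}\rangle$, whose maximum is positive and is attained only at $B=A_{t-1}$.

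Step $t$ therefore sets $b^t=\xi_t\hat\phi_{A_t}$. If $t>1$, it also lowers $a_{t-1}$ from $\xi_{t-1}$ by $\eta_t\delta\le\xi_{t-1}/16$. It changes nothing else. ∎

### A.3 Proof of Part (b)

Let $w=(b,p,q)$ range over the unit ball, where $p,q\in\mathbb R$. Set
$$
M=\frac r{32},\quad \mu=\frac M{\Lambda-\Lambda_N},\quad q_0=\mu\Big(\Lambda_N-\frac{\eta_N}2\Big),\quad \theta=\frac{2^{-6}}{\sqrt{1+Q}},\quad\tau_t=\theta\eta_t .
$$
Then $M\le\mu\Lambda\le4M$ and $\sum_t\tau_t^2\le2^{-12}$. We use (2.1) with
$$
\begin{aligned}
\ell(w;z)&=\ell_0(b;z)-\mu p+\mu(q_0-q)_+,\\
h(w;z)&=\theta\Big(p-q+\max\Big\{-\frac Y2,\ \max_{B\not\ni z}\langle\phi_B,X\rangle-Y\Big\}\Big).
\end{aligned}
$$
Both functions are convex. The function $\ell$ is $\frac14$-Lipschitz, and $h$ is $2\theta$-Lipschitz with $h(0;z)=0$. Thus Assumption 1 holds.

Define vectors $c^0,c^1$, which depend on $A$, by
$$
\langle c^0,w\rangle=p-q+\langle\phi_A,X\rangle-Y,\qquad \langle c^1,w\rangle=p-q-Y/2 .
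$$
They satisfy $\|c^0\|^2=4$, $\|c^1\|^2=9/4$ and $\langle c^0,c^1\rangle=5/2$. Put $d_t=\langle c^0-c^1,w_t\rangle$.

**Step 1: the first $N$ iterations.** We claim that for $t\le N+1$ we have $v_t=0$ and $p_t=q_t=\mu\Lambda_{t-1}$, and that $b$ evolves as in Lemma A.1(i).

Suppose this holds at a time $t\le N$. Then $\nabla_wf=\nabla\ell$ and $q_t<q_0$, which gives the claimed primal update. It stays inside the ball. Moreover $X_t=Y_t\phi_A$ with $0\le Y_t\le r$. Hence $h(w_t;z)\le0$ for every $z$, and $v_{t+1}=0$. This proves the claim, and it follows that
$$
\langle c^0,w_t\rangle=0,\qquad 0\le d_t\le r/2\qquad(t\le N+1). \tag{A.1}
$$

**Step 2: the remaining iterations.** For $t>N$, let $c_t=c^1$ if $z_{i_t}\in A$, and $c_t=c^0$ otherwise. We claim that all blocks stay written, that $q_t>q_0$, and that
$$
w_{t+1}=w_t+\eta_t\mu e_p-\tau_tv_tc_t,\qquad v_{t+1}=\big(v_t+\tau_t\langle c_t,w_t\rangle\big)_+ , \tag{A.2}
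$$
where $e_p$ is the unit vector of the coordinate $p$.

Suppose the blocks are written and $q_t>q_0$ at time $t$, and that (A.2) held at the earlier steps after $N$. This is true for $t=N+1$. Then $X_t=a\phi_A$ with $a\in[\frac78r,r]$, and $Y_t\in[\frac78r,\frac98r]$. Thus $a/16<Y_t/2<a$. Consequently $h(\cdot;z_{i_t})=\theta\langle c_t,\cdot\rangle$ near $w_t$, and
$$
r/4\le d_t\le r. \tag{A.3}
$$
By Lemma A.1(ii), (A.2) is the SGDA update as long as its result lies in $\mathcal W\times\mathcal V$.

To check this, define $(w_{t+1},v_{t+1})$ by (A.2), and put $\Delta_t=w_t-w_{N+1}$ and $\rho_t^2=\|\Delta_t\|^2+v_t^2$. By (A.1) we have $\langle c_t,w_{N+1}\rangle\le0$, so $0\le v_{t+1}\le|v_t+\tau_t\langle c_t,\Delta_t\rangle|$. Since the cross terms cancel,
$$
\|\Delta_t-\tau_tv_tc_t\|^2+\big(v_t+\tau_t\langle c_t,\Delta_t\rangle\big)^2\le(1+4\tau_t^2)\rho_t^2 .
$$
Therefore $\rho_{t+1}\le e^{2\tau_t^2}\rho_t+\eta_t\mu$. As $\rho_{N+1}=0$, we get $\rho_{t+1}\le2M$. Thus $v_{t+1}<1$ and $\|w_{t+1}\|\le\frac14+8M<1$.

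The $q$-coordinate of $\Delta_{t+1}$ is $U=\sum_{j=N+1}^t\tau_jv_j$, so $0\le U\le2M=r/16$. In particular $q_{t+1}>q_0$. Since time $N+1$, in each block $j\ge k$, the coefficient of $\phi_A$ has decreased and $y^j$ has increased, each by at most $U\beta_j\le\xi_j/16$. The other blocks have not moved. All blocks thus remain written, which completes the induction.

**Step 3: the empirical constraint has little slack on average.** In this step we condition on $S$ and $i_1,\dots,i_N$. Let $\gamma=\frac1n|\{i:z_i\in A\}|$. The vectors $c_t$, $t>N$, are i.i.d. with mean $\bar c=(1-\gamma)c^0+\gamma c^1$. The numbers $\chi_t=\langle\bar c,c_t\rangle$ lie in $[2,4]$ and have mean $K=\|\bar c\|^2$. Define
$$
\nu=\mu/\theta,\qquad v^\circ=\nu/K,\qquad g_t=\langle\bar c,w_t\rangle,\qquad \Psi_t=g_t^2+K(v_t-v^\circ)^2 .
$$
Note that $\theta g_t$ is the empirical mean of $h(w_t;\cdot)$.

Let $\tilde v_t=v_t+\tau_t\langle c_t,w_t\rangle$ and $\lambda_t=v_{t+1}-\tilde v_t\ge0$. By (A.2),
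$$
g_{t+1}=g_t+\tau_t(\nu-v_t\chi_t),\qquad K(v_{t+1}-v^\circ)^2+2\nu\lambda_t\le K(\tilde v_t-v^\circ)^2 .
$$
Expand the squares and average over $i_t$. The terms linear in $\tau_t$ are $2\tau_tg_t(\nu-Kv_t)$ and $2\tau_tK(v_t-v^\circ)g_t$, and they cancel. For the quadratic terms we use
$$
|\nu-v_t\chi_t|\le4|v_t-v^\circ|+\nu,\qquad 
\mathbb E_{i_t}\langle c_t,w_t\rangle^2=g_t^2+\gamma(1-\gamma)d_t^2\le g_t^2+\gamma r^2 .
$$
This gives
$$
\mathbb E_{i_t}[\Psi_{t+1}+2\nu\lambda_t]\le(1+16\tau_t^2)\Psi_t+\tau_t^2(2\nu^2+4\gamma r^2).
$$
By (A.1), $\Psi_{N+1}\le\gamma^2r^2/4+\nu^2/2$. Iterating, and using $\sum_t\tau_t^2\le2^{-12}$ and $\prod_t(1+16\tau_t^2)\le2$, we obtain
$$
\nu\sum_{t>N}\mathbb E[\lambda_t]\le\gamma^2r^2/4+\nu^2+2^{-10}\gamma r^2 .
$$
On the other hand, $0\le\mathbb E[v_{T+1}]=\sum_{t>N}\mathbb E[\tau_tg_t+\lambda_t]$. Since $\nu\theta\Lambda=\mu\Lambda\ge M=r/32$, it follows that
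$$
\frac1\Lambda\sum_{t>N}\eta_t\mathbb E[g_t]\ge-8\gamma^2r-\frac{\gamma r}{32}-\frac{\nu^2}M . \tag{A.4}
$$

**Step 4: the population constraint is violated.** For $t>N$ we have $\langle c^0,w_t\rangle=g_t+\gamma d_t$, and these times carry at least a quarter of the weight in $\bar w$. Combining (A.1), (A.3) and (A.4), and removing the conditioning, gives
$$
\mathbb E\langle c^0,\bar w\rangle\ge\frac r{32}\mathbb E[\gamma]-8r\,\mathbb E[\gamma^2]-\frac{\nu^2}M .
$$
Let $J\le k$ be the number of distinct indices among $i_1,\dots,i_k$. Then $\mathbb E[J]\ge k-k^2/(2n)\ge k/2$. Given these indices and their examples, $n\gamma-J$ is binomial with mean at most $k/256$. Hence
$$
\mathbb E[\gamma]\ge\frac k{2n},\qquad \mathbb E[\gamma^2]\le\frac{2k^2}{n^2}\le2^{-11}\frac kn .
$$
For $z\notin A$ we have $h(\bar w;z)\ge\theta\langle c^0,\bar w\rangle$. For $z\in A$ we have $h(\bar w;z)\ge\theta\langle c^1,\bar w\rangle\ge\theta(\langle c^0,\bar w\rangle-r)$. Since $\mathbb P(A)\le2^{-8}k/n$, an independent test example $z$ satisfies
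$$
\mathbb E[h(\bar w;z)]\ge2^{-7}\theta r\,\frac kn-\frac{\theta\nu^2}M .
$$

Finally, $p_t\le\mu\Lambda$ for all $t$, so $\ell(\bar w;z)\ge-\mu^2\Lambda$. The point $(0,\mu\Lambda,\mu\Lambda)$ has primal risk $\delta-\mu^2\Lambda$. Evaluating $F(\bar w,v)$ at $v=1$ and letting $\delta\to0$ yields
$$
\mathcal E\ge2^{-7}\theta r\,\frac kn-\frac{\theta\nu^2}M .
$$
Since $1+Q\le\Lambda^2$, Part (a) gives
$$
\frac{\theta\nu^2}M=\frac M{\theta(\Lambda-\Lambda_N)^2}\le\frac{2\sqrt{1+Q}}{\Lambda^2}\le\frac2\Lambda\le8\mathcal E .
$$
Thus $9\mathcal E\ge2^{-7}\theta rk/n$, which is the stated bound. ∎

### A.4 Proof of Part (c)

Let $w=b$ range over the unit ball. Take $h=0$ and
$$
\ell(b;z)=\ell_0(b;z)+\tfrac12\max\Big\{\frac r8,\ \max_{B\not\ni z}\langle\phi_B,X\rangle\Big\}.
$$
Then $F\ge r/16$ everywhere and $F(0)=\delta+r/16$.

With probability at least $1-ne^{-k/n}\ge1/2$, every index appears among $i_1,\dots,i_k$. On this event, induction shows that the second term of $\ell(\cdot;z_{i_t})$ is locally constant at each iterate. Indeed, $X_t=0$ for $t\le k$. For $t>k$ we have $z_{i_t}\in A$ and $X_t=a\phi_A$ with $0\le a\le r$, so the inner maximum is at most $r/16$.

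The iterates therefore follow Lemma A.1 and stop after step $N$. At the output, $X=\bar a\phi_A$ with $\bar a\ge\frac14\cdot\frac{15}{16}r\ge\frac3{16}r$. As $\mathbb P(A)\le1/256$, we get $F(\bar w)\ge r/16+r/64$ on this event. Hence $\mathcal E\ge r/128-\delta$, and we let $\delta\to0$. ∎

### A.5 Proof of Part (d)

Here the projection forces $w$ to build a tensor power of the sample. The opponent can exploit this tensor under $F$, but not under $F_S$.

**Construction.** Put $\sigma=\sigma_k$ and
$$
L=\min\{\Lambda,\sqrt n\},\quad m=\lceil L\rceil,\quad\alpha=\frac L{8\Lambda\sqrt n},\quad p_0=2\alpha\Lambda_{k-1},\quad\delta=\frac{\sigma^2}\Lambda .
$$
Then $m\le\min\{2L,n\}$, $\alpha\sqrt n\le1/8$ and $\alpha\Lambda\le1/8$.

Let $\mathbb P$ be uniform on $[D]$, with $D$ large. For a unit vector $s\in\mathbb R^D$ with nonnegative entries, define
$$
\Phi(s)=\big(s,\ \sqrt{1-1/m},\ m^{-1/2}s^{\otimes m}\big),\qquad \|\Phi(s)\|^2=2 .
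$$
Let $\mathcal C$ be the closed convex cone generated by these vectors. We write $w=(p,\zeta)$ and $\zeta=(x,a,y)$, and take
$$
\mathcal W=[0,\tfrac12]\times\{\zeta\in\mathcal C:\|\zeta\|\le\tfrac12\}.
$$
Let $\mathcal V$ be the unit ball of $(\mathbb R^D)^{\otimes m}$. Let $P_z$ be the coordinate projection onto the multi-indices that contain $z$. Define
$$
f(w,v;z)=\max\{\alpha(p_0-p),\,-\alpha\sqrt n\,x_z\}-\alpha p+\tfrac12\langle y,v\rangle-\tfrac12\big(\|P_zv\|-\delta\big)_+ .
$$
This loss satisfies Assumption 1. During the steps $t<k$, the first term of the maximum is strictly active and only $p$ moves. Hence $w_k=(p_0,0)$ and $v_k=0$.

Fix a sample with distinct entries and let $s=n^{-1/2}\sum_ie_{z_i}$. For $t\ge k$ define the reference path
$$
w_t^\circ=w_k+\lambda_t\omega\in\mathcal W,\qquad \lambda_t=\Lambda_{t-1}-\Lambda_{k-1},\qquad\omega=\alpha\big(1,\tfrac12\Phi(s)\big).
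$$

**Step 1: two inequalities.** We show that, for all $w\in\mathcal W$ and $v\in\mathcal V$,
$$
F_S(w,0)\ge-\langle\omega,w\rangle,\qquad F_S(w_t^\circ,v)\le-\langle\omega,w_t^\circ\rangle+\delta/2 . \tag{A.5}
$$
The inequality of arithmetic and geometric means gives $\rho\le1-1/m+\rho^m/m$ for $\rho\ge0$. With $\rho=\langle s,s'\rangle$, this says that $\langle s,s'\rangle\le\frac12\langle\Phi(s),\Phi(s')\rangle$. By linearity and continuity, $\langle s,x\rangle\le\frac12\langle\Phi(s),\zeta\rangle$ on $\mathcal C$. Since $F_S(w,0)\ge-\alpha\langle s,x\rangle-\alpha p$, the first inequality follows.

At $w_t^\circ$ with $z=z_i$, the two terms of the maximum are $-\alpha^2\lambda_t$ and $-\alpha^2\lambda_t/2$. Hence $F_S(w_t^\circ,0)=-\langle\omega,w_t^\circ\rangle$.

To handle $v$, write $s^{\otimes m}=\sum_i\psi_i$. Here $\psi_i$ is obtained by multiplying each entry of $s^{\otimes m}$ by the fraction of its $m$ indices that equal $z_i$. Then $P_{z_i}\psi_i=\psi_i$ and
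$$
\|\psi_i\|^2=m^{-2}\,\mathbb E\big[\mathrm{Bin}(m,1/n)^2\big]\le\frac2{mn}.
$$
Since $y_t^\circ=\frac{\alpha\lambda_t}{2\sqrt m}s^{\otimes m}$ and $m\ge L$, we get
$$
\langle y_t^\circ,v\rangle\le\frac{\alpha\Lambda}{2\sqrt m}\sqrt{\frac2{mn}}\sum_i\|P_{z_i}v\|\le\frac1n\sum_i\|P_{z_i}v\| .
$$
This proves the second inequality.

**Step 2: SGDA stays near the reference path.** Let $u_t^\circ=(w_t^\circ,0)$. By $(*)$ and (A.5),
$$
\mathbb E_{i_t}\langle G_t+(\omega,0),\,u_t-u_t^\circ\rangle\ge-\delta/2 .
$$
The projection is nonexpansive and $\|G_t+(\omega,0)\|^2\le3$. Therefore
$$
\mathbb E_{i_t}\|u_{t+1}-u_{t+1}^\circ\|^2\le\|u_t-u_t^\circ\|^2+\eta_t\delta+3\eta_t^2 .
$$
Since $u_k=u_k^\circ$, we have $\mathbb E[\|y_t-y_t^\circ\|\mid S]\le2\sigma$ for $k\le t\le N$.

Next, $\Lambda_N-\Lambda_{k-1}\ge\Lambda/2$ and $\sigma^2\le\Lambda\le\Lambda^2/8$, so
$$
\sum_{t=k}^N\eta_t\lambda_t=\tfrac12\big((\Lambda_N-\Lambda_{k-1})^2-\sigma^2\big)\ge\Lambda^2/16 .
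$$
Every $y_t$ has nonnegative entries, so the other times contribute nonnegatively to $\langle\bar y,s^{\otimes m}\rangle$. Hence
$$
\mathbb E[\|\bar y\|\mid S]\ge\mathbb E[\langle\bar y,s^{\otimes m}\rangle\mid S]\ge\frac{\alpha\Lambda}{32\sqrt m}-2\sigma\ge2^{-9}\sqrt{L/n}-2\sigma . \tag{A.6}
$$

**Step 3: the population risk.** A multi-index contains at most $m$ elements of $[D]$, so $\mathbb E_z\|P_zv\|\le\sqrt{m/D}$. Also $|\mathbb E_z[x_z]|\le D^{-1/2}$. Choosing $v$ in the direction of $y$ gives
$$
R(w)\ge-\alpha/2+\|y\|/2-\sqrt{m/D},
$$
whereas $R((\frac12,0))=-\alpha/2$. The excess primal risk is always nonnegative, and the sample has distinct entries with probability at least $1-n^2/D$. We apply (A.6) and let $D\to\infty$. ∎

## B Proof of Theorem 2

**Part (a).** The factor $\pi_T$ is obtained as in Bassily et al. (2020). Run SGDA with the same indices on two samples that differ only at position $j$. Let $\Delta_t$ be the distance between the iterates, and let $H=|\{t\le T:i_t=j\}|$.

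If $i_t\ne j$, monotonicity gives $\Delta_{t+1}^2\le\Delta_t^2+8\eta^2$. If $i_t=j$, then $\Delta_{t+1}\le\Delta_t+\sqrt8\,\eta$. The two runs coincide when $H=0$. Thus $\Delta_t\le\sqrt8\,\eta(\sqrt T\,\mathbb I[H>0]+H)$, and the expected distance between the outputs is at most
$$
\varepsilon=\sqrt8\,\eta\big(\pi_T\sqrt T+T/n\big).
$$
We now use two results of Lei et al. (2021). By their Theorem 1(a), the weak PD risk exceeds its empirical counterpart by at most $\sqrt2\varepsilon$. By their Lemma D.3, the expected empirical duality gap is at most $\eta+1/(\eta T)+2/\sqrt T$. Since $2/\sqrt T\le\eta+1/(\eta T)$, the bound follows.

**Part (b).** We add a bias term to the analysis of Nemirovski et al. (2009). Let $\bar G_t=\mathbb E_z[G(u_t;z)]$, and let $\tilde G_t$ be the conditional mean of $G_t$ given $(i_j,z_{i_j})_{j<t}$. With probability at least $1-T/n$ the index $i_t$ is new, and then $z_{i_t}$ is a fresh example. Hence $\|\bar G_t-\tilde G_t\|\le\sqrt8\,T/n$.

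By $(*)$ and Jensen's inequality, the population duality gap of the output is at most $\sup_u\frac1T\sum_t\langle\bar G_t,u_t-u\rangle$. We split
$$
\bar G_t=G_t+(\tilde G_t-G_t)+(\bar G_t-\tilde G_t).
$$
The first term contributes at most $1/(\eta T)+\eta$, by telescoping $\|u_t-u\|^2$. The second is a martingale difference, and its expected contribution is at most $\frac{\sqrt2}T\mathbb E\|\sum_t(\tilde G_t-G_t)\|\le2/\sqrt T$. The third contributes at most $8T/n$.

**Part (c).** This is the argument of Koren et al. (2022). They show that, for a convex $1$-Lipschitz loss on a set of diameter at most $2$, an i.i.d. sample $S'$ of size $J$ satisfies $\mathbb E[F_{S'}(w^*)-\min F_{S'}]\le8/\sqrt J$, where $w^*$ minimizes $F$.

Condition on $i_1,\dots,i_{t-1}$, and let $J\le n/2$ be their number of distinct values. Separating new and repeated values of $i_t$ gives
$$
\mathbb E[f(w_t;z_{i_t})-f(w^*;z_{i_t})]\ge\tfrac12\mathbb E[F(w_t)-F(w^*)]-\frac{8\sqrt J}n .
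$$
The last term is at most $8/\sqrt n$. Remove the conditioning and average over $t$. The left side is then at most $1/(2\eta T)+\eta/2$, by telescoping, and convexity completes the proof. ∎

## C Proofs of the Tight Risk Bounds

For the lower bounds we may assume $n\ge2^{12}$ and $\epsilon:=\mathcal E\le1/32$. Otherwise $\mathcal E$ is bounded below by an absolute constant, by Theorem 1(a). Under these assumptions Theorem 1(a) gives
$$
\Lambda\ge\frac1{4\epsilon}\ge8,\qquad 1+Q\le34\,\epsilon\Lambda,\qquad \sqrt Q\le12\,\epsilon\Lambda . \tag{C.1}
$$
Since $\Lambda\le\sqrt{TQ}$, we have $\epsilon\gtrsim T^{-1/2}$.

Let $n'=\lfloor2^{-12}n\rfloor$. As $\min\{1,\sigma_k\}\ge\sigma_k/\sqrt{1+Q}$, Theorem 1(b) and (C.1) give
$$
\sigma_k\lesssim\epsilon^2\Lambda\,\frac nk\qquad(1\le k\le n'). \tag{C.2}
$$

The next lemma shows that an accurate schedule must accumulate its step sizes slowly.

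**Lemma C.1.** For every $j\le N$, we have $\Lambda_j/\Lambda\lesssim\sqrt{\epsilon^3n}+\sqrt{\epsilon^4j}$.

*Proof.* Let $k_0=\lceil\epsilon n\rceil$. We cover $[j]$ by three kinds of ranges and apply the Cauchy–Schwarz inequality on each.

The times $t<k_0$ contribute at most $\sqrt{\epsilon nQ}\le12\Lambda\sqrt{\epsilon^3n}$ to $\Lambda_j$. By (C.2), the ranges $2^ik_0\le t<2^{i+1}k_0$ with $2^ik_0\le n'$ contribute at most
$$
\sum_i\sqrt{2^ik_0}\;\sigma_{2^ik_0}\lesssim\frac{\epsilon^2\Lambda n}{\sqrt{k_0}}\le\Lambda\sqrt{\epsilon^3n}.
$$
All remaining times exceed $n'$, and they contribute at most $\sqrt j\,\sigma_{n'}\lesssim\Lambda\epsilon^2\sqrt j$. ∎

**Proof of Theorem 3.** For $T\le n^2$ we have $T/n\le\pi_T\sqrt T$, so Theorem 2(a) gives
$$
\mathcal E^w\lesssim\frac1{\eta T}+\eta\big(1+\pi_T\sqrt T\big).
$$
If $\eta\le T^{-1/2}$, then $\eta\le1/(\eta T)$, and the upper bound in Part (a) follows. The choice $\eta=(T+\pi_TT^{3/2})^{-1/2}$ gives $\mathcal E^w\lesssim T^{-1/2}+\pi_T^{1/2}T^{-1/4}$, which is the upper bound in Part (b).

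For the lower bounds take $k=\min\{n',\lceil T/4\rceil\}$. Since $N\ge5T/8$, we have $\sigma_k\ge\eta\sqrt T/2$. Also $k/n\gtrsim\pi_T$. In Part (a) we have $Q\le1$, so Theorem 1(b) gives $\epsilon\gtrsim\pi_T\eta\sqrt T$, while (C.1) gives $\epsilon\ge1/(4\eta T)$. In Part (b), (C.2) with $\Lambda=\eta T$ gives $\epsilon^2\gtrsim\pi_TT^{-1/2}$ for every $\eta$. We combine this with $\epsilon\gtrsim T^{-1/2}$. ∎

**Proof of Theorem 4.** Apply Lemma C.1 with $j=N\le T$. Since $\Lambda_N\ge5\Lambda/8$, either $\epsilon^3n\gtrsim1$ or $\epsilon^4T\gtrsim1$. Together with $\epsilon\gtrsim T^{-1/2}$ and $\epsilon\gtrsim n^{-1/2}$, this proves the lower bound.

For the upper bound we use Theorem 3(b). Running $\min\{T,\lceil n^{2/3}\rceil\}$ iterations gives risk $O(T^{-1/2}+n^{-1/3})$. Running $\min\{T,n^2\}$ iterations gives risk $O(T^{-1/4}+n^{-1/2})$. We take the better of the two. ∎

**Proof of Theorem 5.** The upper bound is Theorem 2(b), applied with $T'=\min\{T,\lceil n^{2/3}\rceil\}$ iterations and $\eta=1/\sqrt{T'}$.

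For the lower bound, we already have $\mathcal E^p\ge\epsilon\gtrsim T^{-1/2}$, so it remains to prove $\mathcal E^p\gtrsim n^{-1/3}$. We may assume $\epsilon\le\epsilon_0n^{-1/3}$, where $\epsilon_0$ is a small absolute constant.

Let $k=\lceil n\log(2n)\rceil$, which is at most $n^{4/3}$ for $n\ge2^{12}$. Lemma C.1 gives
$$
\Lambda_{\min\{k,N\}}/\Lambda\lesssim\epsilon_0^{3/2}+\epsilon_0^2 .
$$
For small $\epsilon_0$ the left side is therefore at most $1/8$. Hence $k<N$ and $\Lambda_{k-1}\le\Lambda/8$.

Theorem 1(c) now gives $\min\{1,\sigma_k\}\lesssim\epsilon$. For small $\epsilon_0$ this implies $\sigma_k\lesssim\epsilon\le\mathcal E^p$. By Theorem 1(d) and $\Lambda\ge1/(4\mathcal E^p)$,
$$
\mathcal E^p\gtrsim\min\big\{\sqrt{\Lambda/n},\,n^{-1/4}\big\}\gtrsim\min\big\{(n\,\mathcal E^p)^{-1/2},\,n^{-1/4}\big\}.
$$
Whichever term attains the minimum, we obtain $\mathcal E^s\ge\mathcal E^p\gtrsim n^{-1/3}$. ∎
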